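# Optimal Linearization of U-Processes of Any Order: A Uniform Spectral Filtering Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for subsampled ensembles replaces a U-statistic of order $k$ on $n$ observations by its Hájek projection. The optimal bound on the error of this step, uniformly over a class of kernels, has been unknown when $k$ grows with $n$. The available inequalities for Euclidean classes require $k=o(\sqrt n)$, and the best bound for finite classes exceeds the known lower bound by a logarithmic factor. We determine the optimal rate in both settings. Su et al. (2026) describe subagging as a filter that damps the variance of $c$-th order interactions by $(k/n)^c$. Through an exact symmetrization identity, we show that this filter also governs suprema and high moments. For a bounded Euclidean class of complexity $D$, the Hoeffding components of order at least $r$ sum to $O((k(D+t)/n)^{r/2})$, uniformly and with probability $1-e^{-t}$. The constants do not depend on $k$, and the rate is optimal for every fixed $r$. Uniform linearization therefore holds throughout $k=o(n)$, and a square-integrable envelope suffices for it. We also obtain a Bernstein inequality with the true variance for arbitrary incomplete designs.

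## 1 Introduction

Subagging and subsampled random forests average a base learner over subsamples of size $k$. The result is a U-statistic whose order grows with the sample size $n$. Its distribution is usually studied through the Hájek projection, which is a sum of independent terms (Mentch and Hooker, 2016; Wager and Athey, 2018). For a single prediction, a variance calculation justifies this step. Su et al. (2026) give that calculation a spectral form: subagging at ratio $\alpha=k/n$ multiplies the variance of the $c$-th Hoeffding component by at most $\alpha^c$. The Hájek remainder thus has standard deviation $O(\alpha)$.

Confidence bands, depth functions and empirical risk minimization need more. They require the remainder to be small for a whole class of kernels at once, often with exponentially high probability. Classical U-process theory provides such bounds for fixed $k$, but its constants grow rapidly with the order.

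Two gaps remain after recent progress. For Euclidean (VC-type) classes, the deviation inequalities of Minsker and Yao (2026) cover $k=o(\sqrt n)$. For $d$ sub-exponential kernels, Ritzwoller and Syrgkanis (2026) prove an upper bound of order $\alpha\log^2(dn)$ and a lower bound of order $\alpha\log(dn)$. This leaves two questions:

- ***How large is the Hájek remainder of a U-process, jointly in the order, the sample size, the complexity of the class and the confidence level?***
- ***Which features of the resampling scheme determine its size?***

Our answer rests on the fact that the variance filter holds under every product measure. We apply it conditionally, to the measure that chooses between each observation and an independent copy. That measure lives on a Boolean cube, where hypercontractivity converts geometric decay of variances into bounds on high moments. The contributions are as follows.

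- **The Uniform Spectral Filtering Law.** We prove a maximal inequality for every tail of the Hoeffding expansion, with explicit constants free of $k$ (Theorem 4.2). It covers sampling with and without replacement and needs only a square-integrable envelope.
- **Optimal Deviation Bounds.** We deduce a Talagrand-type inequality with the true variance (Corollary 5.1). We also close the logarithmic gap of Ritzwoller and Syrgkanis (Theorem 5.2).
- **Arbitrary Designs.** For a bounded kernel, the inclusion probabilities of single points and of pairs already control the remainder (Theorem 5.3). For balanced block designs, this lowers the scale term in Maurer's (2022) inequality from $k^2/n$ to $k/n$.
- **Matching Lower Bounds and Random Forests.** An explicit learner attains our rate (Theorem 6.1). As an application, we linearize a random forest over the whole feature space, for any axis-parallel splitting rule (Corollary 7.1).

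## 2 Related Work

### 2.1 Classical U-Process Theory

Hoeffding's (1963) blocking argument gives concentration at every order. It involves the full variance of the kernel, so it cannot separate the projection from the remainder. Nolan and Pollard (1987), Arcones and Giné (1993) and Sherman (1994) bounded degenerate U-processes of fixed order. Arcones (1995) proved Bernstein inequalities with the variance of the projection, but with constants that grow like $k^k$.

### 2.2 Growing Order and Its Bottlenecks

Song, Chen and Kato (2019) made the dependence on $k$ explicit for finite classes, with a quadratic loss in $k$. Minsker (2024) reached larger orders for a single kernel under smoothness conditions. Minsker and Yao (2026) treat Euclidean classes with $k=o(\sqrt n)$.

The closest result is Theorem 1.1 of Ritzwoller and Syrgkanis (2026). Take $d$ kernels of $\psi_1$-norm at most $\phi$, and assume that $\alpha\log(dn)$ is small. They bound the largest remainder by a multiple of $\phi\alpha\log^2(dn)$, with probability $1-O(1/(dn))$. Their Remark 2.1 shows that one logarithm is necessary. Discretizing a class and applying their theorem leaves powers of $\log n$ and requires exponential moments. That route therefore does not cover all $k=o(n)$.

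For incomplete designs, Gavinsky et al. (2015) proved a Chernoff bound governed by how often each observation is used. Maurer (2022, Theorem 3.3) proved a Bernstein inequality with the variance of the projection. For balanced designs and general bounded kernels, its scale term has order $k^2/n$. Ke (2026) treats order two on arbitrary graphs.

### 2.3 Spectral Filtering and Hypercontractivity

The variance formula for U-statistics goes back to Hoeffding (1948). From Su et al. (2026) we take its interpretation as a filter and its derivation from the inclusion probabilities of individual interaction sets.

Passing from a product space to a cube by randomization is an idea of Bourgain (1980); see O'Donnell (2014, Section 10.4). Symmetrization, Bonami's inequality and chaining in a fixed $L_p$ norm are also the ingredients of Sherman (1994). The earlier U-statistic arguments symmetrize each degenerate kernel and must then estimate its empirical norm. We symmetrize the entire statistic, so that only the norm of the original kernel appears. The proof of Theorem 5.3 adapts the iterated moment method used for fixed order by Giné, Latała and Zinn (2000).

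## 3 Mathematical Framework

This section defines the process and records the variance filter. Appendix A lists the notation and states the standard inequalities that we use. The letter $K$ denotes an absolute constant whose value may change.

### 3.1 Problem Setup and the Subagging Process

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates in a standard Borel space $\mathcal Z$. A *design* is a random sequence $I\in[n]^k$, independent of $Z$. Let $S$ be the set of its entries. For a kernel $h:\mathcal Z^k\to\mathbb R$, define

$$
F(h)=F(h;Z)=\mathbb E_I\,h(Z_I),\qquad \gamma_c=\max_{|T|=c}\mathbb P(T\subseteq S).
$$

**Assumption 3.1 (Spread Design).** There is an $\alpha>0$ such that $\gamma_c\le\alpha^c$ for all $c\ge1$.

*Remark (Subagging and Bagging).* For sampling without replacement, $F(h)$ is the usual U-statistic and $\gamma_c=\prod_{j<c}\frac{k-j}{n-j}$. For sampling with replacement, $F(h)$ is a V-statistic, and a union bound over positions gives $\gamma_c\le(k/n)^c$. Both schemes satisfy the assumption with $\alpha=k/n$.

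**Assumption 3.2 (Euclidean Class).** The class $\mathcal H$ is countable and has a finite envelope $H\ge\sup_h|h|$ with $\mathbb EF(H^2)<\infty$. There are $A\ge e$ and $v\ge1$ with the following property. For every finitely supported probability measure $Q$ and every $\rho\in(0,1]$, the class is covered by at most $(A/\rho)^v$ closed $L_2(Q)$-balls of radius $\rho\|H\|_Q$ with centers in $\mathcal H$.

We call $D=v\log A$ the *complexity* of the class. For a VC-subgraph class, $D$ is at most a constant multiple of the VC index. For $d\ge3$ kernels, one may take $D=\log d$.

### 3.2 The Hoeffding-ANOVA Decomposition and the Variance Filter

Let $E_i$ integrate out the $i$-th variable, and let $\Delta_i=\mathrm{Id}-E_i$. An integrable function $G$ of independent variables is the sum of its components

$$
G_T=\prod_{i\in T}\Delta_i\prod_{i\notin T}E_i\,G,\qquad T\subseteq[n].
$$

These are orthogonal when $G\in L_2$. Write

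$$
F_c(h)=\sum_{|T|=c}F(h)_T,\qquad F_{\ge r}(h)=\sum_{c\ge r}F_c(h).
$$

Thus $F_0$ is the mean, $F_1$ is the centered Hájek projection, and $F_{\ge2}$ is the Hájek remainder.

**Lemma 3.3 (Variance Filter; after Su et al., 2026).** *Let $X_1,\dots,X_n$ be independent. For each value of $I$, let $g_I$ be a square-integrable function of $(X_i)_{i\in S}$, and put $G=\mathbb E_Ig_I$. Then*

$$
\|G_T\|_2^2\le\mathbb P(T\subseteq S)\,\mathbb E_I\|(g_I)_T\|_2^2. \tag{1}
$$

*Under Assumption 3.1, it follows that*

$$
\sum_T\alpha^{-|T|}\|G_T\|_2^2\le\mathbb E_I\|g_I\|_2^2. \tag{2}
$$

*Proof.* The component $(g_I)_T$ vanishes unless $T\subseteq S$. Hence $G_T=\mathbb E_I[\mathbf 1_{\{T\subseteq S\}}(g_I)_T]$, and Cauchy–Schwarz gives (1). Summing over $T$ and using orthogonality gives (2). ∎

## 4 Exact Symmetrization and Uniform Spectral Filtering

We first move the Hoeffding expansion to a Boolean cube. We then apply the variance filter there.

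### 4.1 An Exact Symmetrization Identity

Let $Z^+$ and $Z^-$ be independent copies of the sample, and let $\varepsilon$ be an independent uniform element of $\{-1,1\}^n$. Realize the data as $Z=Z^\varepsilon=(Z_i^{\varepsilon_i})_{i\le n}$. For fixed $Z^\pm$, the map

$$
f_h(\varepsilon)=F(h;Z^\varepsilon)
$$

is a function on the cube. Let $f_{h,j}$ be the part of its Walsh expansion of degree $j$.

**Theorem 4.1 (Symmetrization Identity).** *For every design, every integrable kernel and every real $\lambda$,*

$$
\sum_c\lambda^cF_c(h)=\mathbb E\Big[\sum_j(2\lambda-1)^jf_{h,j}(\varepsilon)\,\Big|\,Z\Big]. \tag{3}
$$

*Consequently, there are numbers $a_{j,r}$, depending only on $j$ and $r$, such that*

$$
F_{\ge r}(h)=\mathbb E[Y_h\mid Z],\qquad Y_h=\sum_{j\ge r}a_{j,r}f_{h,j}(\varepsilon),\qquad |a_{j,r}|\le3^j. \tag{4}
$$

*Proof Sketch and Methodological Insight.* Both sides of (3) describe keeping each observation with probability $\lambda$ and otherwise replacing it by a fresh one. Comparing coefficients gives (4). The factor $3^j$ depends on the interaction level and not on $k$, so the filter can absorb it. The full proof is in Appendix B.

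### 4.2 The Uniform Spectral Filtering Law

**Theorem 4.2 (Uniform Spectral Filtering Law).** *Let Assumption 3.1 hold. Let $r\ge1$ and $p\ge2$, and suppose that $\eta=\sqrt{9p\alpha}\le1$.*

*(i) Every square-integrable kernel satisfies*

$$
\|F_{\ge r}(h)\|_p\le\eta^r\,\|F(h^2)^{1/2}\|_p. \tag{5}
$$

*(ii) Let Assumption 3.2 hold. If $0<\delta\le1$, $p\ge2v\log(A/\delta)$ and $2\le q\le p$, then*

$$
\Big\|\sup_{h\in\mathcal H}|F_{\ge r}(h)|\Big\|_q
\le\eta^r\Big(2\Big\|\sup_{h\in\mathcal H}F(h^2)^{1/2}\Big\|_q+7\delta\,\|F(H^2)^{1/2}\|_q\Big). \tag{6}
$$

*In particular, whenever $18D\alpha\le1$,*

$$
\mathbb E\sup_{h\in\mathcal H}F_{\ge r}(h)^2\le81\,(18D\alpha)^r\,\mathbb EF(H^2). \tag{7}
$$

*Proof Sketch and Methodological Insight.* Given $Z^\pm$, the function $f_h$ is itself a subagged statistic of the independent signs. By Lemma 3.3, its squared norm at level $j$ is damped by $\alpha^j$. In the squared norm, Bonami's inequality costs $p^j$ and (4) costs $9^j$. The product $(9p\alpha)^j$ is largest at $j=r$. The process $Y_h$ is therefore Lipschitz from one $L_2(Q)$ space into $L_p$, and chaining applies. The full proof is in Appendix C.

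*Remark (The Full Range of Orders).* Suppose that $\alpha=k/n$ and that $D$ and $\mathbb EF(H^2)$ stay bounded. Then (7) gives

$$
\sqrt{n/k}\,\sup_h|F(h)-\mathbb EF(h)-F_1(h)|=O_P\big(\sqrt{k/n}\big)
$$

for every $k=o(n)$. The normalized process and its projection thus have the same weak limits. Theorem 6.1 shows that this range cannot be enlarged. If instead $\alpha<1/(18D)$ is fixed, the Hoeffding expansion still converges uniformly over $\mathcal H$ at a geometric rate.

## 5 Finite-Sample Deviation Bounds

We now derive tail bounds in three settings.

### 5.1 Bounded Classes

**Corollary 5.1 (Deviation Bounds at Every Order).** *Let Assumptions 3.1 and 3.2 hold with $H\equiv B$. In (i) and (ii), let $t\ge0$ satisfy $18\alpha(D+t)\le1$.*

*(i) For each $r\ge1$, with probability at least $1-e^{-t}$,*

$$
\sup_h|F_{\ge r}(h)|\le25B\,\big(18\alpha(D+t)\big)^{r/2}. \tag{8}
$$

*(ii) Let the data be i.i.d., and sample with or without replacement. Put $V=\sup_h\operatorname{Var}F_1(h)$ and $\Lambda=\mathbb E\sup_h|F_1(h)|$. With probability at least $1-2e^{-t}$,*

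$$
\sup_h|F(h)-\mathbb EF(h)|\le\Lambda+\sqrt{2t(V+4\alpha B\Lambda)}+451\,\alpha B(D+t).
$$

*(iii) Suppose that $\sup_h\mathbb EF(h^2)\le\sigma^2$, where $0<\sigma\le B$. If $p\ge2v\log(AB/\sigma)$ and $\eta=\sqrt{9p\alpha}\le1$, then*

$$
\Big\|\sup_h|F_{\ge r}(h)|\Big\|_p\le9\eta^r(\sigma+2\eta B).
$$

*Proof Sketch.* Markov's inequality gives (i). Bousquet's inequality for the projection then gives (ii). For (iii), we control the right side of (6) by applying (6) to the squared kernels. The full proof is in Appendix D.

Since $V\le\sup_h\operatorname{Var}F(h)$, part (ii) carries the true variance with the Gaussian constant.

### 5.2 Sub-Exponential Kernels in High Dimension

**Theorem 5.2 (Sharp High-Dimensional Linearization).** *Let Assumption 3.1 hold, and suppose that $\mathbb EF(e^{|h|/\phi})\le2$. Then*

$$
\|F_{\ge2}(h)\|_p\le Kp\,\alpha\phi\qquad\text{for all }p\ge2. \tag{9}
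$$

*For any $d$ such kernels and any $t\ge1$, with probability at least $1-e^{-t}$,*

$$
\max_{l\le d}|F_{\ge2}(h_l)|\le K\phi\,\alpha\,(\log d+t). \tag{10}
$$

*Proof Sketch and Methodological Insight.* A bound in terms of $\|h\|_p$ would lose a factor $p$. Inequality (5) instead involves an average of $h^2$, which concentrates. We truncate at $2\phi\log(1/(p\alpha))$, a level that *decreases* with $p$. The discarded part is small enough to be handled without using any degeneracy. The full proof is in Appendix E.

With $t=\log(dn)$, the bound (10) has order $\phi(k/n)\log(dn)$. This matches the lower bound in Remark 2.1 of Ritzwoller and Syrgkanis (2026). Their condition on $k\log(dn)/n$ is no longer needed.

### 5.3 Arbitrary Designs

A design supported on few subsamples need not be spread with a small $\alpha$. For the Hájek remainder of a bounded kernel, the first two inclusion probabilities suffice.

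**Theorem 5.3 (Bernstein Inequality for Any Design).** *For every design, every kernel with $|h|\le B$ and every $p\ge2$,*

$$
\|F_{\ge2}(h)\|_p\le KpB(\gamma_1+\sqrt{\gamma_2}).
$$

*Hence, for $t\ge1$, with probability at least $1-3e^{-t}$,*

$$
|F(h)-\mathbb EF(h)|\le\sqrt{2t\operatorname{Var}F_1(h)}+KB(\gamma_1+\sqrt{\gamma_2})\,t.
$$

*Proof Sketch and Methodological Insight.* Grouping interaction sets by their two largest elements writes the remainder as an iterated martingale. We apply the inclusion-probability argument of Lemma 3.3 pointwise to its conditional variance. This extracts the factor $\gamma_2$ and leaves a subagged statistic with exponential moments. The full proof is in Appendix F.

For a balanced incomplete block design, $\gamma_1=k/n$ and $\gamma_2\le(k/n)^2$. The scale term is then $O(Bk/n)$, as for the complete statistic. The term $\sqrt{\gamma_2}$ cannot be dropped. For equally weighted disjoint subsamples of size $k\ge2$ and a kernel that multiplies independent uniform signs, the remainder has variance exactly $\gamma_2$.

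## 6 Concrete Case Study: The Sign-Product Learner

We now show that (8) has the correct joint dependence on $k$, $n$, $D$ and $t$.

### 6.1 Formulation of the Class

Fix $1\le r\le k\le n$, $A\ge e$ and $v\ge1$, and put $d=\lfloor A^v\rfloor$. Let the observations be standard Gaussian vectors in $\mathbb R^d$. Choose disjoint sets $G_1,\dots,G_r\subseteq[k]$ of size $b=\lfloor k/r\rfloor$, and define

$$
h_l(z_1,\dots,z_k)=\prod_{j=1}^r\operatorname{sgn}\Big(\sum_{i\in G_j}z_{i,l}\Big),\qquad l=1,\dots,d.
$$

This class has at most $A^v$ elements, so it satisfies Assumption 3.2 with $H\equiv1$. We sample without replacement. Symmetrizing the kernels would leave $F$ unchanged.

### 6.2 The Matching Lower Bound

**Theorem 6.1 (Optimality).** *Let $\alpha=k/n$, and let $t\ge0$ satisfy $\alpha(D+t)\le1$. There is a constant $c_r>0$, depending only on $r$, such that*

$$
\mathbb P\Big(\max_{l\le d}F_{\ge r}(h_l)\ge\frac12\Big(\frac{\alpha(D+t)}{5r}\Big)^{r/2}\Big)\ge c_re^{-t}.
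$$

*Proof Sketch.* Shift one coordinate of every observation by $\sqrt{(D+t)/n}$. This moves the mean of $F(h_l)$ to the stated scale, and the variance filter controls its second moment. A change of measure and independence across coordinates finish the argument. The full proof is in Appendix G.

Take $r=2$, $D=1$ and $t=0$. The remainder is then at least $\alpha/20$ with constant probability. It is negligible on the scale $\sqrt\alpha$ only if $k=o(n)$.

## 7 From Theory to Practice: Random Forests

Let $\tau(x;z_{1:k},\omega)\in[-B,B]$ be a tree on $\mathbb R^d$ with at most $k$ leaves and splits of the form $x_j\le s$. Here $\omega$ is its internal randomness. The splitting rule and the leaf values are otherwise arbitrary.

Put $h_x=\mathbb E_\omega\tau(x;\cdot,\omega)$. Let $\hat f_M$ be the average of $M$ trees, grown independently on subsamples of size $k$ drawn with or without replacement.

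**Corollary 7.1 (Linearization over the Whole Feature Space).** *Let $D=2d\log(10kd)$, and let $t\ge0$ satisfy $18k(D+t)\le n$. With probability at least $1-2e^{-t}$,*

$$
\sup_{x\in\mathbb R^d}\big|\hat f_M(x)-\mathbb E\hat f_M(x)-F_1(h_x)\big|
\le450B\,\frac{k(D+t)}n+107B\sqrt{\frac{D+t}M}.
$$

*Proof Sketch.* Any $m$ trees are constant on the cells of a grid with at most $(mk)^d$ cells. This makes the class of query points Euclidean. We then apply (8) once to the data and once to the Monte Carlo draws. The full proof is in Appendix H.

The result requires neither honesty nor smoothness. With $M\ge(n/k)^2/(D+t)$ trees, the finite forest has the same linearization rate as the infinite one.

## 8 Conclusion

The filter that describes the variance of subagging also controls its uniform deviations. For bounded Euclidean classes, the worst-case Hájek remainder has order $k(D+t)/n$ whenever this quantity is small. The same rate holds for finitely many sub-exponential kernels. This removes the restriction $k=o(\sqrt n)$ for U-processes and closes the logarithmic gap in high dimension.

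The results have three limitations. The process bounds require polynomial covering numbers. Theorem 5.3 treats one kernel, and hence finite classes, but not general Euclidean classes. The constants, including their dependence on $r$, have not been optimized.

## References

- Arcones, M. A. (1995). A Bernstein-type inequality for U-statistics and U-processes. *Statist. Probab. Lett.* 22.
- Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* 21.
- Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.
- Bourgain, J. (1980). Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.
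- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47.
- Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.
- Maurer, A. (2022). Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136.
- Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* 17.
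- Minsker, S. (2024). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Math. Stat. Learn.* 7.
- Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.
- Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* 15.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Ritzwoller, D. M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, version of July 2026.
- Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* 22.
- Song, Y., Chen, X. and Kato, K. (2019). Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. *Electron. J. Stat.* 13.
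- Su, Y., Ye, M., Wang, Y., Guo, J. and Liu, Y. (2026). Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469.
- Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

## Appendix A. Notation and Standard Inequalities

| Symbol | Definition |
|---|---|
| $I$, $S$ | Sampled index sequence and its set of entries |
| $\gamma_c$, $\alpha$ | Largest inclusion probability of a $c$-set; spread parameter |
| $F_c$, $F_{\ge r}$ | Hoeffding level $c$; sum of the levels from $r$ on |
| $H$, $(A,v)$, $D$ | Envelope, covering parameters, complexity $v\log A$ |
| $\lVert\cdot\rVert_p$, $\lVert\cdot\rVert_Q$ | $L_p$ norm of a random variable; $L_2(Q)$ norm of a kernel |

**Bonami (1970).** If $f=\sum_jf_j$ is the Walsh expansion by degree on $\{-1,1\}^n$ and $p\ge2$, then

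$$
\|f\|_p^2\le\sum_j(p-1)^j\|f_j\|_2^2. \tag{A1}
$$

**Finner (1992).** Suppose that each $g_I$ depends only on $(Z_i)_{i\in S}$, and let $\gamma\ge\gamma_1$. Then

$$
\log\mathbb E\exp\big(\gamma^{-1}\mathbb E_Ig_I\big)\le\gamma^{-1}\mathbb E_I\log\mathbb E_Ze^{g_I}. \tag{A2}
$$

This is the generalized Hölder inequality with weights $\mathbb P(I=\iota)/\gamma$. The weights of the functions that involve any one coordinate sum to at most one.

**Pinelis (1994, Theorem 4.1).** For martingale differences $\xi_i$ in a separable Hilbert space and $p\ge2$,

$$
\Big\|\sum_i\xi_i\Big\|_p\le K\sqrt p\,\Big\|\Big(\sum_i\mathbb E[|\xi_i|^2\mid\mathcal F_{i-1}]\Big)^{1/2}\Big\|_p+Kp\,\Big\|\max_i|\xi_i|\Big\|_p. \tag{A3}
$$

**Bousquet (2002).** Let $U=\sup_g|\sum_ig(Z_i)|$, for i.i.d. data and countably many centered functions with $|g|\le b$. Put $V=n\sup_g\mathbb Eg(Z_1)^2$. With probability at least $1-e^{-t}$,

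$$
U\le\mathbb EU+\sqrt{2t(V+2b\,\mathbb EU)}+bt/3. \tag{A4}
$$

## Appendix B. Missing Proof of Theorem 4.1

Put $Z'=Z^{-\varepsilon}$. Given $\varepsilon$, the vectors $Z$ and $Z'$ are independent copies of the sample. The same therefore holds unconditionally.

Let $\lambda\in[0,1]$. Keep each sign independently with probability $\lambda$, and flip it otherwise. Averaging over this operation multiplies a Walsh character of degree $j$ by $(2\lambda-1)^j$. Flipping $\varepsilon_i$ replaces $Z_i$ by $Z_i'$, so

$$
\sum_j(2\lambda-1)^jf_{h,j}(\varepsilon)=\sum_{U\subseteq[n]}\lambda^{|U|}(1-\lambda)^{n-|U|}F(h;Z_U,Z'_{U^c}).
$$

The conditional expectation of the right side given $Z$ is

$$
\prod_i\big(\lambda\,\mathrm{Id}+(1-\lambda)E_i\big)F(h)=\prod_i(E_i+\lambda\Delta_i)F(h)=\sum_c\lambda^cF_c(h).
$$

Both sides of (3) are polynomials in $\lambda$, so (3) holds for all real $\lambda$.

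Now sum the coefficients of $\lambda^c$ over $c\ge r$. This gives (4) with

$$
a_{j,r}=\sum_{c=r}^j\binom jc2^c(-1)^{j-c}.
$$

The sum is empty for $j<r$. Its absolute value is at most $\sum_c\binom jc2^c=3^j$. ∎

## Appendix C. Missing Proof of Theorem 4.2

**Step 1: the conditional filter.** Fix $Z^\pm$, and let $Q$ be the law of $Z_I^\varepsilon$ under $(I,\varepsilon)$. It has finite support, and

$$
\|g\|_Q^2=\mathbb E_\varepsilon F(g^2;Z^\varepsilon). \tag{11}
$$

For each $I$, the value $g(Z_I^\varepsilon)$ depends only on $(\varepsilon_i)_{i\in S}$. On the cube, the Hoeffding and Walsh decompositions coincide. Applying (2) to the signs gives

$$
\sum_j\alpha^{-j}\|f_{g,j}\|_{L_2(\varepsilon)}^2\le\|g\|_Q^2.
$$

By (A1), (4) and $\eta\le1$,

$$
\|Y_g\|_{L_p(\varepsilon)}^2
\le\sum_{j\ge r}(9p)^j\|f_{g,j}\|_{L_2(\varepsilon)}^2
=\sum_{j\ge r}\eta^{2j}\alpha^{-j}\|f_{g,j}\|_{L_2(\varepsilon)}^2
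\le\eta^{2r}\|g\|_Q^2. \tag{12}
$$

**Step 2: a single kernel.** Conditional Jensen in (4), followed by (12), gives

$$
\mathbb E|F_{\ge r}(h)|^p\le\eta^{rp}\,\mathbb E\|h\|_Q^p.
$$

By (11) and Jensen's inequality, $\mathbb E\|h\|_Q^p\le\mathbb EF(h^2)^{p/2}$. This proves (i).

**Step 3: chaining.** Keep $Z^\pm$ fixed. For $m\ge0$, let $\mathcal N_m\subseteq\mathcal H$ be a net of radius $\delta4^{-m}\|H\|_Q$ provided by Assumption 3.2. Since $p\ge2v\log(A/\delta)\ge2v$,

$$
|\mathcal N_m|^{1/p}\le(A4^m/\delta)^{v/p}\le\sqrt e\,2^m.
$$

Link each element of $\mathcal N_m$ to a nearest element of $\mathcal N_{m-1}$. There are at most $|\mathcal N_m|$ such links, each of length at most $\delta4^{1-m}\|H\|_Q$.

The map $g\mapsto Y_g$ is linear. Also, $\|\max_{l\le N}|X_l|\|_p\le N^{1/p}\max_l\|X_l\|_p$ for any random variables. Hence (12) gives, for every $L$,

$$
\Big\|\max_{h\in\mathcal N_L}|Y_h|\Big\|_{L_p(\varepsilon)}
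\le\sqrt e\,\eta^r\Big(\sup_h\|h\|_Q+\delta\|H\|_Q\sum_{m\ge1}2^m4^{1-m}\Big).
$$

The series equals $4$. By (12), we also have $|Y_g(\varepsilon)|\le2^{n/p}\eta^r\|g\|_Q$ at every point of the cube. The maximum over $\mathcal N_L$ therefore converges to the supremum over $\mathcal H$. Since $\sqrt e\le2$ and $4\sqrt e\le7$,

$$
\Big\|\sup_h|Y_h|\Big\|_{L_p(\varepsilon)}\le\eta^r\Big(2\sup_h\|h\|_Q+7\delta\|H\|_Q\Big). \tag{13}
$$

**Step 4: removing the conditioning.** By (4), $\sup_h|F_{\ge r}(h)|\le\mathbb E[\sup_h|Y_h|\mid Z]$. As $q\le p$, the left side of (6) is at most the $L_q$ norm of the right side of (13). By (11) and $q\ge2$,

$$
\mathbb E\sup_h\|h\|_Q^q\le\mathbb E\sup_hF(h^2)^{q/2},\qquad
\mathbb E\|H\|_Q^q\le\mathbb EF(H^2)^{q/2}.
$$

Minkowski's inequality now proves (6). Taking $\delta=1$, $q=2$ and $p=2D$ gives (7). ∎

## Appendix D. Missing Proof of Corollary 5.1

**(i)** Take $\delta=1$ and $p=q=2(D+t)$ in (6). The supremum has $L_p$ norm at most $9B\eta^r$. It therefore exceeds $9eB\eta^r$ with probability at most $e^{-p}\le e^{-t}$. Finally, $9e<25$.

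**(ii)** By exchangeability, $F_1(h)=\sum_ig_h(Z_i)$ for a centered function $g_h$. Only subsamples containing $i$ contribute to the $i$-th term, so $|g_h|\le2\alpha B$. Add (A4), with $b=2\alpha B$, to (8) with $r=2$.

**(iii)** Take $\delta=\sigma/B$ and $q=p$, and put $s=\|\sup_hF(h^2)^{1/2}\|_p$. Since $|h^2-g^2|\le2B|h-g|$, the squared kernels satisfy Assumption 3.2 with the same $(A,v)$ and envelope $2B^2$. Apply (6) to them with $r=1$, using $F(h^4)\le B^2F(h^2)$:

$$
s^2\le\sigma^2+\Big\|\sup_h|F_{\ge1}(h^2)|\Big\|_p\le\sigma^2+\eta(2Bs+14\sigma B).
$$

It follows that

$$
s\le2\eta B+(\sigma^2+14\eta\sigma B)^{1/2}\le\sigma+9\eta B.
$$

Applying (6) to $\mathcal H$ now gives the bound $\eta^r(2s+7\sigma)\le9\eta^r(\sigma+2\eta B)$. ∎

## Appendix E. Missing Proof of Theorem 5.2

By scaling, assume that $\phi=1$. Let $\psi(x)=e^x-1-x$.

**Step 1: a bound that ignores degeneracy.** For a kernel $g$, write $g_I=g(Z_I)$ and $w=\mathbb EF(\psi(|g|/2))$. We claim that

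$$
\|F_{\ge2}(g)\|_p\le K(w+p\alpha). \tag{14}
$$

We use the elementary inequality $\log\mathbb Ee^X\le\mathbb EX+\mathbb E\psi(|X|)$. Together with (A2), it gives

$$
\log\mathbb E\exp\big(\pm F_{\ge1}(g)/(2\alpha)\big)\le w/\alpha. \tag{15}
$$

Next consider the linear map $G\mapsto(G_{\{i\}})_{i\le n}$. Its norm is at most $1$ from $L_2$ to $\ell_2(L_2)$, and at most $2$ from $L_\infty$ to $\ell_\infty(L_\infty)$. The Riesz–Thorin theorem gives $\sum_i\mathbb E|G_{\{i\}}|^m\le2^m\mathbb E|G|^m$ for all $m\ge2$. Summing the power series of $\psi$ yields

$$
\sum_i\mathbb E\psi(|G_{\{i\}}|/4)\le\mathbb E\psi(|G|/2). \tag{16}
$$

The projection $F_1(g)$ is the sum of the independent centered variables $\xi_i=\mathbb E_I[\mathbf 1_{\{i\in S\}}(g_I)_{\{i\}}]$. The function $\psi$ is convex with $\psi(0)=0$, and $\mathbb P(i\in S)\le\alpha$. Hence

$$
\psi\big(|\xi_i|/(4\alpha)\big)\le\alpha^{-1}\mathbb E_I\psi\big(|(g_I)_{\{i\}}|/4\big).
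$$

By independence and (16),

$$
\log\mathbb E\exp\big(\pm F_1(g)/(4\alpha)\big)\le w/\alpha. \tag{17}
$$

Since $F_{\ge2}=F_{\ge1}-F_1$, inequalities (15) and (17) imply

$$
\mathbb P\big(|F_{\ge2}(g)|>6w+6\alpha t\big)\le4e^{-t}\qquad(t\ge0).
$$

Integrating this tail proves (14).

**Step 2: truncation.** If $9p\alpha>1$, apply (14) to $g=h$. Then $w\le2\le18p\alpha$, which proves (9).

Otherwise, put

$$
b=2\log\frac1{p\alpha},\qquad g=h\mathbf 1_{\{|h|>b\}},\qquad u=h-g.
$$

Then $w\le e^{-b/2}\,\mathbb EF(e^{|h|})\le2p\alpha$. By (14), $\|F_{\ge2}(g)\|_p\le Kp\alpha$.

For the bounded part, let $s=\|F(u^2)^{1/2}\|_p$ and $\eta=\sqrt{9p\alpha}$. The inequality $x^2\le2(e^{|x|}-1)$ gives $\mathbb EF(u^2)\le2$. Applying (5) to $u^2$ with $r=1$, we obtain

$$
s^2\le2+\eta\|F(u^4)^{1/2}\|_p\le2+\eta bs.
$$

The quantity $\eta b=6\sqrt{p\alpha}\log(1/(p\alpha))$ is bounded by an absolute constant, so $s\le K$. Applying (5) to $u$ with $r=2$ gives $\|F_{\ge2}(u)\|_p\le Kp\alpha$. Adding the two parts proves (9).

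For (10), use Markov's inequality with $p=2(\log d+t)$ and a union bound. ∎

## Appendix F. Missing Proof of Theorem 5.3

Assume that $B=1$. Write $F=F(h)$, $h_I=h(Z_I)$ and $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. Note that $|\Delta_iF|\le2\gamma_1$.

**Step 1: large moments.** By (1), $\operatorname{Var}F_1\le\gamma_1$. If $p\gamma_1>1$, then (A3) gives

$$
\|F_{\ge2}\|_p\le2+\|F_1\|_p\le2+K(\sqrt{p\gamma_1}+p\gamma_1)\le Kp\gamma_1.
$$

In Steps 2 and 3 we may therefore assume that $p\gamma_1\le1$.

**Step 2: two martingales.** For $i<j$, let

$$
\Pi_{ij}=\Delta_i\Delta_j\prod_{l>i,\ l\ne j}E_l.
$$

This operator sums the components whose two largest indices are $i$ and $j$. Hence $F_{\ge2}=\sum_j\xi_j$, where

$$
\xi_j=\sum_{i<j}\Pi_{ij}F=\Delta_j\prod_{l>j}E_lF-F_{\{j\}}.
$$

The $\xi_j$ are martingale differences, and $|\xi_j|\le4\gamma_1$.

Let $P_j$ be the law of $Z_j$. In the Hilbert space $\bigoplus_jL_2(P_j)$, define

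$$
e_i=\big(\mathbf 1_{\{j>i\}}\,\Pi_{ij}F(Z_1,\dots,Z_i,\cdot)\big)_{j\le n},
$$

where the free argument stands for $Z_j$. The $e_i$ are also martingale differences, and $\sum_jE_j\xi_j^2=|\sum_ie_i|^2$. By (A3),

$$
\|F_{\ge2}\|_p\le K\sqrt p\,\Big\|\sum_ie_i\Big\|_p+Kp\gamma_1. \tag{18}
$$

**Step 3: the pointwise filter.** The function $\Pi_{ij}h_I$ vanishes unless $\{i,j\}\subseteq S$. Cauchy–Schwarz gives

$$
(\Pi_{ij}F)^2\le\gamma_2\,\mathbb E_I(\Pi_{ij}h_I)^2. \tag{19}
$$

For fixed $Z_1,\dots,Z_i$, the functions $\Pi_{ij}h_I$ with $j>i$ are the first-order components of $\Delta_ih_I$ in the remaining variables. Bessel's inequality gives $\sum_{j>i}E_j(\Pi_{ij}h_I)^2\le4\cdot\mathbf 1_{\{i\in S\}}$. With (19), this yields

$$
|e_i|^2\le4\gamma_1\gamma_2. \tag{20}
$$

Now put

$$
w_{I,i}=\sum_{j>i}E_iE_j(\Pi_{ij}h_I)^2,\qquad W_I=\sum_iw_{I,i},\qquad \overline W=\mathbb E_IW_I.
$$

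By (19), $\sum_iE_i|e_i|^2\le\gamma_2\overline W$.

Fix $I$. Each $w_{I,i}$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{l-1}$, the functions $\Pi_{ij}h_I$ with $l\le i<j$ are mutually orthogonal projections of $h_I$. Thus

$$
\mathbb E\Big[\sum_{i\ge l}w_{I,i}\,\Big|\,\mathcal F_{l-1}\Big]\le1. \tag{21}
$$

We now use the classical moment argument of Kac and Khasminskii. Start from

$$
W_I^m\le m!\sum_{i_1\le\dots\le i_m}w_{I,i_1}\cdots w_{I,i_m}.
$$

Condition on $\mathcal F_{i_{m-1}-1}$, and remove the sum over $i_m$ by (21). Repeating this step gives $\mathbb EW_I^m\le m!$, and hence $\mathbb Ee^{W_I/2}\le2$.

The variable $W_I$ depends only on $(Z_i)_{i\in S}$. By (A2), $\mathbb E\exp(\overline W/(2\gamma_1))\le2^{1/\gamma_1}$. Therefore

$$
\mathbb P(\overline W>2\log2+2\gamma_1t)\le e^{-t},\qquad\text{and so}\qquad\|\overline W\|_{p/2}\le K(1+p\gamma_1)\le K.
$$

Combining this with (A3) and (20),

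$$
\Big\|\sum_ie_i\Big\|_p\le K\big(\sqrt{p\gamma_2}+p\sqrt{\gamma_1\gamma_2}\big)\le K\sqrt{p\gamma_2}.
$$

Substitution into (18) proves the moment bound.

**Step 4: the tail bound.** Bernstein's inequality for independent sums gives

$$
|F_1|\le\sqrt{2t\operatorname{Var}F_1}+K\gamma_1t
$$

with probability at least $1-2e^{-t}$. Markov's inequality with $p=2t$ gives $|F_{\ge2}|\le K(\gamma_1+\sqrt{\gamma_2})t$ with probability at least $1-e^{-t}$. Adding the two bounds completes the proof. ∎

## Appendix G. Missing Proof of Theorem 6.1

The $r$ factors of $h_l(Z_I)$ are centered and depend on disjoint groups of observations. Every nonzero Hoeffding component must meet all $r$ groups. Hence $F(h_l)=F_{\ge r}(h_l)$.

Put $u=D+t\ge1$ and $\mu=\sqrt{u/n}$. Let $\mathbb P_\mu$ be the law obtained by shifting coordinate $l$ of every observation by $\mu$. Under $\mathbb P_\mu$, each factor has mean $m=2\Phi(\mu\sqrt b)-1$, where $\Phi$ is the standard normal distribution function.

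We have $b\ge k/(2r)$ and $b\mu^2\le\alpha u\le1$. By concavity, $2\Phi(x)-1\ge2x/3$ on $[0,1]$. Thus

$$
m^2\ge\frac{\alpha u}{5r}.
$$

Clearly $\mathbb E_\mu F(h_l)=m^r$. The Hoeffding components of a product over disjoint groups are the products of the components of its factors. Each factor has mean $m$ and variance at most one. Applying (1) under $\mathbb P_\mu$ therefore gives

$$
\mathbb E_\mu F(h_l)^2\le(m^2+\alpha)^r\le m^{2r}(1+5r)^r.
$$

Let $\mathcal E_l=\{F(h_l)\ge m^r/2\}$. Since $\mathbb E_\mu[F(h_l)\mathbf 1_{\mathcal E_l}]\ge m^r/2$, Cauchy–Schwarz gives

$$
\mathbb P_\mu(\mathcal E_l)\ge\kappa_r:=\tfrac14(1+5r)^{-r}.
$$

The likelihood ratio satisfies $\mathbb E(d\mathbb P_\mu/d\mathbb P)^2=e^{n\mu^2}=e^u$. A second application of Cauchy–Schwarz gives $\mathbb P(\mathcal E_l)\ge\kappa_r^2e^{-u}$.

The events $\mathcal E_1,\dots,\mathcal E_d$ are independent under $\mathbb P$, and $d\ge e^D/2$. Consequently,

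$$
\mathbb P\Big(\bigcup_l\mathcal E_l\Big)\ge1-\exp\big(-\kappa_r^2e^{-t}/2\big)\ge\tfrac14\kappa_r^2e^{-t}.
$$

This proves the theorem with $c_r=\kappa_r^2/4$. ∎

## Appendix H. Missing Proof of Corollary 7.1

**Step 1: covering numbers.** We use the sampling argument of Dudley (1978). Consider any probability distribution on trees of the stated form. Suppose that $N\ge2$ query points have pairwise $L_2$ distances greater than $\rho B$ under it, where $\rho\le1$.

A random tree takes different values at a given pair with probability at least $\rho^2/4$. Draw

$$
m=\lceil8\rho^{-2}\log N\rceil\le10\rho^{-2}\log N
$$

independent trees. Since $\binom N2e^{-m\rho^2/4}<1$, some realization separates all pairs.

These trees cut each coordinate axis into at most $mk$ intervals, so $N\le(mk)^d$. With $y=N^{1/d}$, we obtain

$$
y\le10kd\,\rho^{-2}\log y\le10kd\,\rho^{-2}\sqrt y.
$$

Hence $N\le(\sqrt{10kd}/\rho)^{4d}$.

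A maximal separated set is a net. The class of tree evaluations therefore satisfies Assumption 3.2 with $H\equiv B$, $A=\sqrt{10kd}$ and $v=4d$, which gives the stated $D$. Averaging over $\omega$ does not increase $L_2$ distances, so the same holds for $\{h_x\}$.

It suffices to consider $x\in\mathbb Q^d$. Indeed, every $x$ is a limit of rational points from below in each coordinate. Each tree is eventually constant along such a sequence, and bounded convergence applies to all the averages involved.

**Step 2: the two errors.** We have $\mathbb E\hat f_M(x)=\mathbb EF(h_x)$. Inequality (8) with $r=2$ gives

$$
\sup_x|F_{\ge2}(h_x)|\le450B\,\frac{k(D+t)}n
$$

with probability at least $1-e^{-t}$.

Given the data, the $M$ trees are i.i.d. with mean $F(h_x)$. Their average is a subagged statistic of order one with $\alpha=1/M$. If $18(D+t)\le M$, inequality (8) with $r=1$ gives

$$
\sup_x|\hat f_M(x)-F(h_x)|\le25B\sqrt{18(D+t)/M}
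$$

with conditional probability at least $1-e^{-t}$. If $18(D+t)>M$, this bound holds surely, because the left side is at most $2B$. Since $25\sqrt{18}<107$, a union bound completes the proof. ∎
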